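\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url}

\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\T}{\ensuremath{\mathsf{T}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\D}{\ensuremath{\mathbf{D}}}
\newcommand{\Sph}{\ensuremath{\mathsf{S}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\title{\LARGE \bf Sensing Graphs for Vision-Based Relative Attitude\\ Formation Tracking Under Generic Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

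\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Relative attitude tracking is studied for $n$ rigid spacecraft whose positions vary in an unknown way. The spacecraft have known inertias, measure their angular velocities and some lines-of-sight between them exactly, and share these data. The directed sensing graphs that allow tracking under generic translational motion are characterized by a counting condition. When it holds, a controller with finite memory gives exponential tracking from every initial condition, provided that the sampled positions avoid a proper algebraic set. When it fails, no causal controller succeeds on an open and dense set of periodic motions. The least number of lines-of-sight is $\lceil 3(n-1)/2\rceil$ under generic motion, against $3(n-1)$ for generic fixed positions and $n\geq3$. The same control law covers the fixed daisy chains of Wu and Lee, where almost global tracking becomes global. A seven-spacecraft example with nine one-way measurements is solved in closed form.
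\end{abstract}

\section{Introduction}

Spacecraft that fly together as one instrument must keep prescribed attitudes relative to each other. Cameras are attractive for this task, since a line-of-sight (LOS) between two vehicles can be measured without any external reference. Each LOS occupies a sensor, however, so it is important to know which ones are needed.

Relative attitudes can be computed from the LOS along a triangle~\cite{And09,Lin11}. Wu and Lee~\cite{WuLee12} used this geometry to obtain almost global exponential tracking for $n$ spacecraft. They assume that the directions between the spacecraft are fixed, that the spacecraft are paired along a chain, and that the members of each pair observe each other and a common third spacecraft. LOS to stars and fixed disturbances are included in~\cite{Wu17}.

Later work relaxes these assumptions in several directions. Observers for leader-follower networks use reciprocal LOS and a cascaded graph~\cite{Tra20,Bou23}. Sarlette and Lageman~\cite{Sar12} let each linked pair share a single direction, such as a reciprocal LOS, and obtain local synchronization under persistent excitation. Presenza et al.~\cite{Pre26} allow one-way LOS between moving robots. Their pose observer is locally exponentially stable for infinitesimally angle rigid networks under an excitation condition, and it also uses linear velocities, LOS rates and one distance. For moving formations, these conditions on the graph are sufficient ones. We are not aware of an exact condition when only LOS and angular velocities are available.

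In this paper, such a condition is found for generic motion. Any set of one-way LOS is divided into \textit{clusters} by a vertex count, and the graph is called \textit{linked} if the observers of the clusters connect the formation. The main result, Proposition~\ref{prop:main}, shows that tracking under generic motion is possible if and only if the graph is linked, and that it is then global and exponential. A linked graph need not contain a reciprocal pair or a triangle, and it need not determine the shape of the formation. It can have as few as $\lceil 3(n-1)/2\rceil$ LOS, about half of the number needed at generic fixed positions. Under the assumptions of~\cite{WuLee12}, the proposed controller needs no motion at all.

The main step is to show that the observers of a cluster cannot be rotated by different amounts without contradicting the LOS of almost every configuration. It rests on a property of stresses that is proved by a duality argument. Viewing stresses as normal vectors to the set of possible measurements follows Connelly~\cite{Con05}. For distance measurements, matroid connectivity is related to product decompositions of that set in~\cite{Gar22}.

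Compared with~\cite{WuLee12}, this generality has a price. The controller stores one window of data, it constructs relative attitudes, and its moments may jump at the update times. For a general cluster the construction is a nonconvex algebraic problem, for which we give no efficient algorithm. It is explicit for the networks of~\cite{WuLee12} and for a family of networks with the least number of LOS.

\section{Problem Formulation}

\subsection{Spacecraft Attitude Formation Configuration}

Let $\cN=\{1,\ldots,n\}$ with $n\geq2$. Spacecraft $i$ has position $x_i\in\Re^3$ and attitude $R_i\in\SO$, which maps its body-fixed frame to the inertial frame. The relative attitudes are $Q_{ij}=R_j^\T R_i$. The rotation angle of $R^\T R'$ is denoted by $\angle(R,R')$, and it is a bi-invariant metric on $\SO$.

The \textit{sensing graph} $(\cN,\cE)$ is directed and has no loops. An arc $e=(i,j)\in\cE$ means that the \textit{observer} $i$ measures the LOS $b_e$ toward $j$, where
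\begin{align}
d_e(x)=x_j-x_i,\quad s_e(x)=\frac{d_e(x)}{\|d_e(x)\|},\quad b_e=R_i^\T s_e(x).
\end{align}
For $\cF\subset\cE$, define
\begin{center}
\begin{tabular}{lp{6.2cm}}
$\nu(\cF)$ & the number of spacecraft incident to $\cF$,\\
$\cO(\cF)$ & the set of observers of the arcs in $\cF$,\\
$\cX_\cF$ & the set of $x\in\Re^{3n}$ with $d_e(x)\neq0$ for all $e\in\cF$,\\
$\Phi_\cF$ & the map $x\mapsto(s_e(x))_{e\in\cF}$ from $\cX_\cF$ to $(\Sph^2)^\cF$.
\end{tabular}
\end{center}
A family of subsets of $\cE$ \textit{connects} the formation if joining any two observers of the same subset gives a connected graph on $\cN$.

\begin{assump}\label{assump:motion}
The \textit{motion} $x:[0,\infty)\to\cX_\cE$ is continuous, unknown, and not affected by the control moments.
\end{assump}

\begin{assump}\label{assump:meas}
Spacecraft $i$ measures its angular velocity and the LOS $b_{ij}$, $(i,j)\in\cE$, without error. Nothing else is measured.
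\end{assump}

\begin{assump}\label{assump:comm}
Data can be exchanged and processed without delay.
\end{assump}

These assumptions are in force throughout. The first one includes fixed positions. The proposed controller uses the third one only at its update times.

\subsection{Spacecraft Attitude Dynamics}

With a known inertia matrix $J_i$, angular velocity $\Omega_i$ and control moment $u_i$, the dynamics are
\begin{align}
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=u_i,\qquad \dot R_i=R_i\hat\Omega_i,\label{eqn:dyn}
\end{align}
where $\hat ab=a\times b$. The command is given by smooth curves $R^d_i(t)\in\SO$ through
\begin{align}
Q^d_{ij}=(R^d_j)^\T R^d_i,\qquad \dot R^d_i=R^d_i\hat\Omega^d_i.
\end{align}
It is not required that $R_i$ approach $R_i^d$. Relative commands along a chain with compatible desired angular velocities, as in~\cite{WuLee12}, take this form once $\Omega_1^d$ is integrated and $R_i^d=R_1^dQ^d_{i1}$. For a gain $\gamma>0$, the tracking error is measured by
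\begin{align}
\cV=\gamma\max_{i,j}\angle(Q_{ij},Q^d_{ij})+\max_i\|\Omega_i-\Omega^d_i\|.
\end{align}

A \textit{controller} is any deterministic rule that gives the moments from the present and past measurements of all spacecraft. It may depend on the graph, the inertias and the command. It \textit{tracks}, for a given motion and initial condition, if closed-loop solutions exist for all $t\geq0$ and each satisfies $\angle(Q_{ij},Q^d_{ij})\to0$ for all $i,j$.

\section{Relative Attitude Determination Within a Cluster}

We first find the sets of LOS that determine the relative attitudes of their observers. They are combined into a formation control system in the next section.

\subsection{Clusters of Lines-of-Sight}

Whiteley's theorem on parallel drawings~\cite[Sec.~8]{Whi96}, written in terms of the rank function, states that the maximal rank of $\D\Phi_\cF$ on $\cX_\cF$ is
\begin{align}
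r(\cF)=\min\sum_a\big(3\nu(\cF_a)-4\big),\label{eqn:r}
\end{align}
where the minimum is over all partitions of $\cF$ into nonempty sets $\cF_a$, and $r(\emptyset)=0$. Adding the reverse of an arc changes neither side. We call $x\in\cX_\cE$ \textit{generic} if this rank is attained at $x$ for every $\cF\subset\cE$. The other configurations lie in a proper algebraic set.

Among the partitions of $\cE$ that attain $r(\cE)$, take one with the largest number of parts. Its parts are the \textit{clusters}. The sensing graph is \textit{linked} if the clusters connect the formation. A nonempty set $\cF$ is \textit{inseparable} if $r(\cB)+r(\cF\setminus\cB)>r(\cF)$ for every nonempty proper subset $\cB$ of $\cF$.

A \textit{stress} of $\cF$ at $x$ is a family of vectors $\omega_e\in\Re^3$, $e\in\cF$, such that
\begin{align}
\omega_e\cdot d_e(x)=0,\qquad \sum_{e\in\cF}\omega_e\cdot d_e(y)=0\label{eqn:stress}
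\end{align}
for all $e\in\cF$ and $y\in\Re^{3n}$. Since
\begin{align}
\D s_e(x)\,y=\frac{(I-s_es_e^\T)\,d_e(y)}{\|d_e(x)\|},\label{eqn:Ds}
\end{align}
$\omega$ is a stress exactly when $(\|d_e(x)\|\omega_e)_{e\in\cF}$ is tangent to $(\Sph^2)^\cF$ and orthogonal to the range of $\D\Phi_\cF(x)$. At generic $x$, the stresses therefore form a space of dimension $2|\cF|-r(\cF)$. In particular,
\begin{align}
r(\cB)+r(\cF\setminus\cB)\geq r(\cF),\label{eqn:sub}
\end{align}
with equality if and only if every stress of $\cF$ at $x$ restricts to a stress of $\cB$.

\begin{prop}\label{prop:cluster}
The clusters have the following properties.
\begin{enumerate}
\item If $\cB$ is a union of clusters, then $r(\cB)+r(\cE\setminus\cB)=r(\cE)$. At generic $x$, the stress space of $\cE$ is the direct sum of those of the clusters.
\item Every cluster $\cF$ has $r(\cF)=3\nu(\cF)-4$. If $|\cF|\geq2$, then $2|\cF|\geq3(\nu(\cF)-1)$.
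\item The clusters are the maximal inseparable sets. Hence they are uniquely defined.
\end{enumerate}
\end{prop}

\begin{proof}
Summing over the clusters, we have $r(\cE)\leq\sum r(\cF)\leq\sum(3\nu(\cF)-4)=r(\cE)$. Equality throughout gives (i) and the first part of (ii). Splitting a cluster with $|\cF|\geq2$ into single arcs increases the number of parts, so it must increase the sum in \refeqn{r}. Thus $2|\cF|>3\nu(\cF)-4$, which completes (ii).

If a cluster $\cF$ gave equality in \refeqn{sub} for a nonempty proper $\cB$, it could be replaced by minimizing partitions of $\cB$ and $\cF\setminus\cB$, again increasing the number of parts. So clusters are inseparable. If any set $\cF$ meets both a cluster $\cB$ and its complement, then its stresses restrict to $\cF\cap\cB$ by (i), and $\cF$ is not inseparable. This shows (iii).
\end{proof}

Whether a graph is linked can be decided in polynomial time. The value $r(\cF)$ is the rank of the doubled arcs in the $(3,4)$-sparsity matroid, which is computed by a pebble game~\cite{Lee08}. The clusters result from splitting repeatedly where \refeqn{sub} is an equality, and each split is found by minimizing a symmetric submodular function~\cite{Que98}.

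\subsection{Moments of Stresses}

Every stress satisfies $\sum_e\omega_ed_e^\T=0$. We need to know for which weights $\lambda_e$ the moment $\sum_e\lambda_e\omega_ed_e^\T$ also vanishes identically. The argument exchanges configurations and stresses, so graphs are replaced by a class of objects that is closed under this exchange. Direction constraints have been extended beyond graphs before, for example in~\cite{Dev07}.

A \textit{system} is an orthogonal sum $W=W_1\oplus\cdots\oplus W_q$ of nonzero Euclidean spaces, called blocks, together with a subspace $L\subset W$. Let $N=\dim W$ and $K=L^\perp$. Let $\bL$ and $\bK$ be the spaces of $N\times3$ matrices with columns in $L$ and $K$, with the Frobenius inner product. For an $N\times3$ matrix $d$, let $d_a$ be the projection of its columns onto $W_a$, and write $\lambda d=\sum_a\lambda_ad_a$ for $\lambda\in\Re^q$.

For $d\in\bL$, define $\Gamma_d:\bK\to\Re^q$ by $(\Gamma_d\omega)_a=\langle\omega_a,d_a\rangle$. A \textit{stress} at $d$ is an element of $\ker\Gamma_d$. As $\mu\cdot\Gamma_d\omega=\langle\omega,\mu d\rangle$, we have
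\begin{align}
(\operatorname{range}\Gamma_d)^\perp=\{\mu\in\Re^q\,|\,\mu d\in\bL\}.\label{eqn:range}
\end{align}
This space contains the constant vectors, so $\operatorname{rank}\Gamma_d\leq q-1$. We call $d$ \textit{regular} if $\Gamma_d$ has maximal rank over $\bL$. On the regular set, the orthogonal projectors onto $\ker\Gamma_d$ and onto \refeqn{range} are smooth rational functions of $d$. Consequently, an identity that is polynomial in $d$ and linear in $\omega$, and that holds for all stresses on a nonempty open set of regular points, holds for all stresses at all regular points. We refer to this as \textit{continuation}.

The stresses \refeqn{stress} are those of the system with one block $\Re$ for each arc and $L=\{(z_j-z_i)_{(i,j)\in\cF}\,|\,z\in\Re^n\}$. The rows of $d$ are then $d_e(x)^\T$, and $d$ is regular when $x$ is generic.

\begin{prop}\label{prop:moment}
Consider a system and $\lambda\in\Re^q$. Suppose that the $3\times3$ matrix $(\lambda\omega)^\T d$ vanishes for every regular $d$ and every stress $\omega$ at $d$. Then $\lambda\omega\in\bK$ for all such $d$ and $\omega$, so that $\lambda\omega$ is again a stress.
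\end{prop}

\begin{proof}
Subspaces $W_a'\subset W_a$ define a \textit{subsystem} on $W'=\bigoplus W_a'$, with zero blocks dropped. Here $L'$ is the projection of $L$ onto $W'$, and $K'=K\cap W'$. Its stresses at the projection of $d$ are the stresses at $d$ with columns in $W'$. By continuation, every subsystem inherits the hypothesis.

Call a system a \textit{circuit} if, at almost every $d$, a nonzero stress exists and every nonzero stress has $\omega_a\neq0$ for all $a$. Let $d$ be such a point that is also regular, and let $\omega\neq0$ be a stress at $d$. For $\mu\in\Re^q$, we claim that
\begin{align}
\mu\omega\in\bK\ &\Rightarrow\ \mu\text{ is constant},\label{eqn:ca}\\
\mu d\in\bL\ &\Rightarrow\ \mu\text{ is constant}.\label{eqn:cb}
\end{align}
In \refeqn{ca}, $\mu\omega-\mu_1\omega$ is a stress whose first block is zero, so it vanishes. For \refeqn{cb}, take any $\delta\in\bL$. Using the projector onto \refeqn{range}, extend $\mu$ to a smooth curve with $\mu(\epsilon)(d+\epsilon\delta)\in\bL$. Differentiation gives $\mu'(0)d+\mu\delta\in\bL$, and the inner product with $\omega$ gives $\langle\mu\omega,\delta\rangle=0$. Hence $\mu\omega\in\bK$, and \refeqn{ca} applies. By \refeqn{range} and \refeqn{cb}, the stress space of a circuit at a regular point has dimension
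\begin{align}
\kappa=3\dim K-q+1.\label{eqn:kappa}
\end{align}

Suppose now that the proposition is false, and take a counterexample with the least $N$. By continuation, its conclusion fails at almost every $d$.

\textit{Step 1: the system is a circuit.} Let $S$ be a minimal set of indices that supports a nonzero stress at almost every $d$. The subsystem on $W_S=\bigoplus_{a\in S}W_a$ is a circuit. Assume that $S\neq\{1,\ldots,q\}$. The proposition holds for this smaller subsystem, so $\lambda$ is constant on $S$ by \refeqn{ca}.

Let $K_S=K\cap W_S\neq0$. Replace the blocks in $S$ by the single block $W_S\cap K_S^\perp$, dropping it if it is zero, and keep $L$ and the weights. The merged system has the ambient space $K_S^\perp$, which has smaller dimension. For a stress $\omega$, let $\tilde\omega$ be the projection of its columns onto $K_S^\perp$. This is a stress of the merged system.

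Conversely, let $\tilde\omega$ be a stress of the merged system. The numbers $\langle\tilde\omega_a,d_a\rangle$, $a\in S$, sum to zero. For almost every $d$, \refeqn{range} and \refeqn{cb} for the circuit on $W_S$ show that they can be cancelled by adding a matrix with columns in $K_S$. So $\tilde\omega$ is the projection of a stress $\omega$.

Since $\lambda$ is constant on $S$, we have $\lambda(\omega-\tilde\omega)\in\bK$. Therefore $(\lambda\tilde\omega)^\T d=(\lambda\omega)^\T d$, and $\lambda\tilde\omega\in\bK$ if and only if $\lambda\omega\in\bK$. The merged system is thus a smaller counterexample, which is impossible. So the system is a circuit. Also $\lambda$ is not constant, since the conclusion fails, and hence $q\geq2$.

\textit{Step 2: $\kappa\leq2$ if $N=q$, and $\kappa\leq3$ if $N>q$.} By \refeqn{cb}, applied to the unit vectors of $\Re^q$, we have $d_a\neq0$ for all $a$ at almost every $d$. If $N=q$, the blocks are single rows, and $\omega\mapsto\omega_1$ maps the stresses injectively into the plane orthogonal to $d_1$. So $\kappa\leq2$.

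If $N>q$, replace a block of dimension at least two by a hyperplane in it. This imposes three linear conditions on a stress. If $\kappa\geq4$, the subsystem has a nonzero stress $\omega$ at almost every $d$, and $\lambda\omega\notin\bK$ by \refeqn{ca}. It would be a smaller counterexample, so $\kappa\leq3$.

\textit{Step 3: the dual system is a counterexample.} The dual system has the same blocks, with $L$ and $K$ exchanged. For $\omega\in\bK$, its map $\Gamma^*_\omega:\bL\to\Re^q$ is $\Gamma^*_\omega d=\Gamma_d\omega$. Take $d^0$ and $\omega^0$ as in \refeqn{ca} and \refeqn{cb}. By \refeqn{ca} and the dual form of \refeqn{range}, $\Gamma^*_{\omega^0}$ has rank $q-1$. So $\omega^0$ is regular for the dual system, and $d^0$ is a dual stress at $\omega^0$.

For every $\omega\in\bK$ near $\omega^0$, the space $\ker\Gamma^*_\omega$ has points near $d^0$. It therefore has a nonempty relatively open subset of points $d$ that are regular for the original system. At these points $\omega$ is a stress, so $(\lambda d)^\T\omega=((\lambda\omega)^\T d)^\T=0$. By linearity this holds on all of $\ker\Gamma^*_\omega$, and by continuation the dual system satisfies the hypothesis. It violates the conclusion, because $\lambda d^0\notin\bL$ by \refeqn{cb}.

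\textit{Step 4: dimension count.} The dual counterexample has the same $N$ and $q$, so Steps 1 and 2 apply to it as well. Denote its stress dimension by $\kappa^*$. From \refeqn{kappa},
\begin{align*}
\kappa+\kappa^*=3N-2q+2.
\end{align*}
If $N>q$, this is at least $q+5\geq7$, contrary to Step 2. If $N=q$, Step 2 gives $q+2\leq4$, so $N=q=2$. As $\omega^\T d=0$, we then have $(\lambda\omega)^\T d=(\lambda_1-\lambda_2)\omega_1^\T d_1$. At $(d^0,\omega^0)$ this is a nonzero multiple of the outer product of two nonzero vectors, which contradicts the hypothesis.
\end{proof}

\subsection{Relative Attitude Determination}

A sequence of configurations $(x^1,\ldots,x^p)$ in $\cX_\cF$ \textit{identifies} $\cF$ if the equations
\begin{align}
g_i\,s_{ij}(x^l)=s_{ij}(y^l),\quad (i,j)\in\cF,\ 1\leq l\leq p,\label{eqn:ident}
\end{align}
with $y^l\in\cX_\cF$ and $g_i\in\SO$ for $i\in\cO(\cF)$, imply that all $g_i$ are equal. The rotations are not assumed to be small.

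\begin{prop}\label{prop:ident}
The following properties hold.
\begin{enumerate}
\item Let $\cF$ be inseparable and $p\geq3|\cO(\cF)|-2$. The sequences that do not identify $\cF$ lie in the zero set of a nonzero polynomial on $(\Re^{3n})^p$.
\item The set $\{(i,j),(j,i)\}$ is identified if two of the vectors $s_{ij}(x^l)$ are linearly independent.
\item The set $\{(i,j),(j,i),(i,k),(j,k)\}$ is identified if the spacecraft $i,j,k$ are not collinear in some $x^l$.
\end{enumerate}
\end{prop}

\begin{proof}
We use the following facts on semialgebraic sets~\cite{Dri98}. Projections preserve this class and do not increase dimension. A set with fibers of dimension at most $a$ over a base of dimension $b$ has dimension at most $a+b$. A set with empty interior has less than full dimension, and it lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets, indexed by an open set, has a selection that is $C^1$ on a dense open subset.

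For (i), fix rotations $g_i$, and write $g_e=g_i$ for $e=(i,j)$. Let $g$ act on $(\Sph^2)^\cF$ through these rotations, and let
\begin{align*}
Y_g=\{x\in\cX_\cF\,|\,g\Phi_\cF(x)\in\Phi_\cF(\cX_\cF)\}.
\end{align*}
We claim that all $g_i$ are equal if $Y_g$ has an interior point. In that case there are a nonempty open set $U$ of generic configurations and a $C^1$ map $\varphi$ with $\Phi_\cF(\varphi(x))=g\Phi_\cF(x)$ on $U$. Let $y=\varphi(x)$. The range of $\D\Phi_\cF(y)$ contains that of $g\,\D\Phi_\cF(x)$, and they coincide because the latter has the maximal dimension $r(\cF)$.

For $A\in\Re^{3\times3}$, apply $\D\Phi_\cF(y)$ to $(Ay_1,\ldots,Ay_n)$, and then apply $g^{-1}$. By \refeqn{Ds}, the vector with components $(I-s_es_e^\T)g_e^\T Ag_es_e$, where $s_e=s_e(x)$, lies in the range of $\D\Phi_\cF(x)$. So every stress at $x$ satisfies $\sum_e\omega_e^\T g_e^\T Ag_ed_e=0$. As $A$ is arbitrary,
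\begin{align}
\sum_{e\in\cF}g_eM_eg_e^\T=0,\qquad M_e=d_e\omega_e^\T.\label{eqn:M}
\end{align}
By continuation, this holds for all stresses at all regular $d$.

For invertible $P\in\Re^{3\times3}$, the substitution $d_e\mapsto Pd_e$, $\omega_e\mapsto P^{-\T}\omega_e$ preserves regular points and stresses. Thus \refeqn{M} holds with $PM_eP^{-1}$ in place of $M_e$. Each $M_e$ is traceless, and conjugation acts absolutely irreducibly on the traceless matrices. By Burnside's theorem, the maps $M\mapsto PMP^{-1}$ span all linear maps of that space into itself. We may therefore replace $M_e$ in \refeqn{M} by $(M_e)_{\alpha\beta}\,\hat a$, for any entry $(\alpha,\beta)$ and any $a\in\Re^3$. Since $g_e\hat ag_e^\T=(g_ea)^\wedge$, it follows that
\begin{align*}
\sum_{e\in\cF}\lambda_eM_e=0,\qquad\lambda_e=b\cdot g_ea,
\end{align*}
for all $a,b\in\Re^3$.

By Proposition \ref{prop:moment}, multiplication by $\lambda$ preserves the stress space. So does multiplication by any polynomial in $\lambda$, and in particular by the indicator of a level set $\cB$ of $\lambda$. This gives equality in \refeqn{sub}. As $\cF$ is inseparable, $\lambda$ is constant. This is true for all $a,b$, which proves the claim.

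A common rotation of the $g_i$ and the $y^l$ preserves \refeqn{ident}, so one $g_i$ may be fixed at $I$. The remaining families $g$ whose members are not all equal form a semialgebraic set of dimension at most $3|\cO(\cF)|-3$. For each of them, $\dim Y_g\leq3n-1$. The tuples $(g,x^1,\ldots,x^p)$ with all $x^l\in Y_g$ thus form a semialgebraic set of dimension at most
\begin{align*}
3|\cO(\cF)|-3+p(3n-1)<3np.
\end{align*}
Its projection is the set of sequences that do not identify $\cF$. This shows (i).

For a reciprocal pair, \refeqn{ident} and $s_{ji}=-s_{ij}$ give $g_is_{ij}(x^l)=g_js_{ij}(x^l)$. Rotations that agree on two independent vectors are equal, which shows (ii). For (iii), both $s_{ij}\times s_{ik}$ and $-s_{ji}\times s_{jk}$ are positive multiples of $d_{ij}\times d_{ik}$. Hence $g_i$ and $g_j$ both map the unit normal of the triangle in $x^l$ to that in $y^l$. They also agree on $s_{ij}(x^l)$, so they are equal.
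\end{proof}

Properties (ii) and (iii) are known, and (iii) is the geometry used in~\cite{Lin11,WuLee12}. In both cases the relative attitude is the rotation that matches two pairs of known vectors. The dimension count at the end of (i) is in the manner of~\cite{Son02}.

\section{Relative Attitude Formation Tracking}

\subsection{Tracking From Identified Sets of Lines-of-Sight}

Choose subsets $\cF_1,\ldots,\cF_h$ of $\cE$, not necessarily disjoint, that connect the formation. Choose also a period $T>0$ and offsets $0\leq\tau_1<\cdots<\tau_p<T$. Let $t_k=kT$. For $k\geq1$, the $k$-th \textit{window} is the sequence $x^l=x(t^l)$ with $t^l=t_{k-1}+\tau_l$.

By integrating its angular velocity over one period, spacecraft $i$ obtains $R_i(t_k)^\T R_i(t^l)$. It can then express its stored LOS in its current frame:
\begin{align*}
\beta^l_{ij}=R_i(t_k)^\T R_i(t^l)\,b_{ij}(t^l)=R_i(t_k)^\T s_{ij}(x^l).
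\end{align*}
At $t_k$, the observers of each $\cF_a$ share these vectors and select any $\tilde R_i\in\SO$ and $y^l\in\cX_{\cF_a}$ such that
\begin{align}
\tilde R_i\beta^l_{ij}=s_{ij}(y^l),\quad(i,j)\in\cF_a,\ 1\leq l\leq p.\label{eqn:est}
\end{align}
A solution exists, since the true attitudes and positions are one. The products $\tilde R_j^\T\tilde R_i$ estimate the relative attitudes within $\cO(\cF_a)$. Multiplying them along a fixed spanning tree gives estimates $\tilde Q_{i1}$ of $Q_{i1}(t_k)$, with $\tilde Q_{11}=I$.

Between updates we impose linear error dynamics in modified Rodrigues parameters, an idea taken from~\cite{Sch01}. For $\sigma\in\Re^3$, let $\cR(\sigma)$ be the rotation about $\sigma$ by the angle $4\arctan\|\sigma\|$, and let
\begin{align*}
B(\sigma)=\tfrac14\{(1-\|\sigma\|^2)I+2\hat\sigma+2\sigma\sigma^\T\}.
\end{align*}
The matrix $4B(\sigma)/(1+\|\sigma\|^2)$ is orthogonal for every $\sigma$, and $\dot\sigma=B(\sigma)w$ implies $\frac{d}{dt}\cR(\sigma)=\cR(\sigma)\hat w$.

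Spacecraft $i$ has a controller state $\sigma_i$ with $\sigma_i(0)=0$. At each $t_k$ with $k\geq1$, it is reset such that
\begin{align}
\cR(\sigma_i)=R^d_1\tilde Q_{i1}(R^d_i)^\T,\qquad\|\sigma_i\|\leq1.\label{eqn:reset}
\end{align}
With $w_i=R^d_i(\Omega_i-\Omega^d_i)$ and $B_i=B(\sigma_i)$, the control inputs are
\begin{align}
\dot\sigma_i&=B_iw_i,\label{eqn:sig}\\
v_i&=-2\gamma w_i-B_i^{-1}(\dot B_iw_i+\gamma^2\sigma_i),\\
u_i&=\Omega_i\times J_i\Omega_i+J_i\{\dot\Omega^d_i-\Omega^d_i\times\Omega_i+(R^d_i)^\T v_i\},\label{eqn:u}
\end{align}
where $\dot B_i$ is evaluated from \refeqn{sig}.

\begin{prop}\label{prop:track}
Consider \refeqn{dyn} with \refeqn{reset}--\refeqn{u} and $\gamma T\geq10$. For every command and every initial condition, the following properties hold.
\begin{enumerate}
\item If $\angle(\tilde Q_{i1},Q_{i1}(t_k))\leq\eta$ for all $i$ and all $k\geq1$, then
\begin{align}
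\cV(t)\leq108\,e^{-\gamma(t-T)/2}\,\cV(0)+25\gamma\eta,\quad t\geq0.\label{eqn:bound}
\end{align}
\item If the estimates are obtained from \refeqn{est}, and every window identifies every $\cF_a$, then \refeqn{bound} holds with $\eta=0$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $E_i=R_i(R^d_i)^\T$. Then $\angle(Q_{ij},Q^d_{ij})=\angle(E_i,E_j)$ and $\|w_i\|=\|\Omega_i-\Omega_i^d\|$. From \refeqn{dyn} and \refeqn{sig}--\refeqn{u},
\begin{align*}
\dot E_i=E_i\hat w_i,\quad\dot w_i=v_i,\quad\ddot\sigma_i+2\gamma\dot\sigma_i+\gamma^2\sigma_i=0
\end{align*}
between updates. So solutions exist for all time, and $G_i=E_i\cR(\sigma_i)^\T$ is constant on $[t_k,t_{k+1})$. Let $\zeta=\gamma(t-t_k)$ and $f(\zeta)=(1+2\zeta)e^{-\zeta}$. The solution of the linear equation is
\begin{align*}
\gamma\sigma_i(t)&=e^{-\zeta}\{(1+\zeta)\gamma\sigma_i(t_k)+\zeta\dot\sigma_i(t_k)\},\\
\dot\sigma_i(t)&=e^{-\zeta}\{-\zeta\gamma\sigma_i(t_k)+(1-\zeta)\dot\sigma_i(t_k)\},
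\end{align*}
where the values at $t_k$ are taken after the reset. Thus $\gamma\|\sigma_i\|+\|\dot\sigma_i\|$ is at most $f(\zeta)$ times its value at $t_k$.

Let $\theta_i=\angle(E_i,G_i)$. We always have $\theta_i\leq4\|\sigma_i\|$ and $\|w_i\|\leq4\|\dot\sigma_i\|$. At $t_k$, the bound $\|\sigma_i\|\leq1$ gives $\|\sigma_i\|=\tan(\theta_i/4)\leq\theta_i/2$ and $\|\dot\sigma_i\|\leq\|w_i\|/2$. Therefore
\begin{align}
\gamma\theta_i(t)+\|w_i(t)\|\leq2f(\zeta)\{\gamma\theta_i(t_k)+\|w_i(t_k)\|\}.\label{eqn:one}
\end{align}
We use the elementary bounds $6f(\zeta)\leq\min\{7.3,\,12e^{-\zeta/2}\}$ for $\zeta\geq0$, and $6f(\zeta)\leq e^{-\zeta/2}$ for $\zeta\geq10$.

For $k=0$ we have $G_i=E_i(0)$. The triangle inequality and \refeqn{one} give $\cV(t)\leq(1+6f(\zeta))\cV(0)\leq9\cV(0)$ on $[0,T]$.

For $k\geq1$, the identity $R^d_1Q_{i1}(R^d_i)^\T=E_1^\T E_i$ and \refeqn{reset} give $\angle(G_i,E_1(t_k))\leq\eta$. The braces in \refeqn{one} are then at most $\cV(t_k)+\gamma\eta$, and $\angle(E_i,E_j)\leq\theta_i+\theta_j+2\eta$. As $\cV$ is continuous,
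\begin{align}
\cV(t)\leq6f(\zeta)\{\cV(t_k)+\gamma\eta\}+2\gamma\eta\label{eqn:step}
\end{align}
on $[t_k,t_{k+1}]$. Let $\rho=e^{-\gamma T/2}<0.01$. Induction yields $\cV(t_k)\leq9\rho^{k-1}\cV(0)+2.1\gamma\eta$, and substituting this into \refeqn{step} shows (i).

For a solution of \refeqn{est}, the rotations $g_i=\tilde R_iR_i(t_k)^\T$ satisfy \refeqn{ident}. If they are all equal, then $\tilde R_j^\T\tilde R_i=Q_{ij}(t_k)$. This shows (ii).
\end{proof}

The formation of~\cite{WuLee12} is a special case. For each pair $(i,j)$ of the chain, with its third spacecraft $k$, take the four arcs of Proposition \ref{prop:ident}(iii), and let $p=1$. The same sensors and communication links then give exponential tracking from every initial condition, at any prescribed rate. The positions may be fixed or may vary arbitrarily, as long as no assigned triple is collinear at a sampling time.

\subsection{Tracking Between $n$ Spacecraft With an Arbitrary Graph}

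We now state the main result. Motions are compared in the uniform norm, and the command is arbitrary.

\begin{prop}\label{prop:main}
Consider \refeqn{dyn} under Assumptions \ref{assump:motion}--\ref{assump:comm}, with any sensing graph.
\begin{enumerate}
\item Suppose that the graph is linked. Take its clusters as the sets $\cF_a$, and let $p\geq3n-2$ and $\gamma T\geq10$. There is a nonzero polynomial $Z$ on $(\Re^{3n})^p$, depending only on the graph and $p$, with the following property. If $Z\neq0$ on every window of the motion, then the controller \refeqn{est}--\refeqn{u} gives
\begin{align*}
\cV(t)\leq108\,e^{-\gamma(t-T)/2}\,\cV(0)
\end{align*}
for all $t\geq0$ and every initial condition.
\item Suppose that the graph is not linked. Every generic configuration has an open neighborhood $U$ with the following property. For any motion in $U$ and any initial condition, there are a second motion and initial condition, arbitrarily close to them, such that no controller tracks in both cases.
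\item There is a controller that tracks from every initial condition, for an open and dense set of $T$-periodic motions, if and only if the graph is linked.
\end{enumerate}
\end{prop}

\begin{proof}
The clusters are inseparable. Let $Z$ be the product of their polynomials from Proposition \ref{prop:ident}(i). Then (i) follows from Proposition \ref{prop:track}(ii).

For (ii), there is a nonempty proper subset $\mathcal{S}$ of $\cN$ such that the observers of each cluster are all inside or all outside $\mathcal{S}$. Let $\cB$ be the set of arcs with observers in $\mathcal{S}$, and let $\cB'=\cE\setminus\cB$. Either set may be empty. By Proposition \ref{prop:cluster}(i), $r(\cB)+r(\cB')=r(\cE)$.

Let $\bar x$ be generic. By the constant rank theorem, $\Phi_\cB$ and $\Phi_{\cB'}$ map a neighborhood of $\bar x$ into submanifolds of dimensions $r(\cB)$ and $r(\cB')$. The map $\Phi_\cE$ has rank $r(\cE)$, so it is a submersion into their product. Hence there is a smooth map $z$ such that $(\Phi_\cB,\Phi_{\cB'},z)$ is a local diffeomorphism at $\bar x$. For $x$ in a small ball $U$ about $\bar x$ and $g\in\SO$ near $I$, define $\varphi_g(x)$ as the point near $\bar x$ with the coordinates
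\begin{align*}
\big(\Phi_\cB(gx),\ \Phi_{\cB'}(x),\ z(x)\big),
\end{align*}
where $gx=(gx_1,\ldots,gx_n)$. Then $\varphi_g(x)\to x$ uniformly on $U$ as $g\to I$. Let $g_i=g$ for $i\in\mathcal{S}$, and $g_i=I$ otherwise. By construction,
\begin{align}
s_{ij}(\varphi_g(x))=g_is_{ij}(x),\qquad(i,j)\in\cE.\label{eqn:twin}
\end{align}

Let $(R_i(t),\Omega_i(t))$ be a closed-loop solution for a motion $x(t)$ in $U$. By \refeqn{twin}, the curve $(g_iR_i(t),\Omega_i(t))$ with the motion $\varphi_g(x(t))$ produces the same measurements. It satisfies \refeqn{dyn} with the same moments, so it is also a closed-loop solution. For $i\in\mathcal{S}$ and $j\notin\mathcal{S}$, the two relative attitudes $R_j^\T R_i$ and $R_j^\T gR_i$ stay at the distance $\angle(I,g)$. If $g\neq I$, they cannot both approach $Q^d_{ij}$. This shows (ii).

Evaluation at the $p$ sampling times is a continuous open map on the $T$-periodic motions. So the motions with $Z\neq0$ form an open and dense set, and (i) gives sufficiency in (iii). Conversely, any open and dense set contains a motion $x(t)$ in $U$. It also contains the $T$-periodic motion $\varphi_g(x(t))$ for $g$ near $I$, so (ii) gives necessity.
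\end{proof}

The obstruction in (ii) applies even to centralized controllers with unlimited memory and continuous measurements. The condition on the motion in (i) cannot be dropped. For example, a reciprocal pair is linked, but at fixed positions it does not reveal the rotation about its LOS.

\subsection{The Least Number of Lines-of-Sight}

\begin{prop}\label{prop:count}
The following properties hold.
\begin{enumerate}
\item The least number of arcs of a linked graph on $n$ spacecraft is $\lceil3(n-1)/2\rceil$.
\item Suppose that $|\cE|<3(n-1)$. For almost every fixed configuration and every initial condition, there are a second fixed configuration and initial condition, arbitrarily close to them, such that no controller tracks in both cases.
\item For $n\geq3$, there is a graph with $3(n-1)$ arcs for which Proposition \ref{prop:track}(ii) applies at every fixed configuration without collinear triples.
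\end{enumerate}
\end{prop}

\begin{proof}
If the clusters connect the formation, then $\sum(|\cO(\cF)|-1)\geq n-1$, and clusters with one arc contribute nothing. Summing Proposition \ref{prop:cluster}(ii) over the other clusters gives $2|\cE|\geq3(n-1)$. To attain the bound, take the directed triangles on $\{1,2,3\},\{3,4,5\},\ldots$, and add the reciprocal pair on $\{n-1,n\}$ if $n$ is even. These sets are inseparable by \refeqn{r}, so each lies in a cluster. They connect the formation, which shows (i).

For (ii), consider $\Theta(g,y)=(g_i^\T s_{ij}(y))_{(i,j)\in\cE}$ on $\SO^n\times\cX_\cE$. Its rank does not depend on $g$. For almost every $x$, this rank is maximal at $(I,x)$ and $x$ is generic. The level set of $\Theta$ through $(I,x)$ is then locally a manifold with tangent space $\ker\D\Theta$. An attitude variation $(\hat\xi_i)_{i\in\cN}$ is part of a vector of this kernel exactly when $(\xi_i\times s_{ij})_{(i,j)\in\cE}$ lies in the range of $\D\Phi_\cE(x)$. By Proposition \ref{prop:cluster}(i), this means that
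\begin{align*}
\sum_{(i,j)\in\cF}\omega_{ij}\cdot(\xi_i\times d_{ij})=0
\end{align*}
for every stress $\omega$ of every cluster $\cF$.

The number of independent conditions from $\cF$ is at most its stress dimension $2|\cF|-3\nu(\cF)+4$. It is also at most $3\nu(\cF)-3$, since the conditions involve at most $\nu(\cF)$ vectors $\xi_i$ and hold by \refeqn{stress} when these are equal. The two bounds add up to $2|\cF|+1$, so one of them is at most $|\cF|$. There are thus at most $|\cE|<3n-3$ conditions in total, and some solution has unequal $\xi_i$.

So the level set contains points $(g,y)$ arbitrarily near $(I,x)$ with unequal $g_i$. They satisfy $s_{ij}(y)=g_is_{ij}(x)$, and the argument following \refeqn{twin} shows (ii).

For (iii), take the reciprocal pairs on $\{i,i+1\}$, the arcs $(i+1,i-1)$ for $2\leq i\leq n-1$, and the arc $(1,3)$. These are $3(n-1)$ arcs. Each pair observes a common third spacecraft, so Proposition \ref{prop:ident}(iii) applies.
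\end{proof}

The graph in (iii) is one of the networks of~\cite{WuLee12}. For generic fixed positions, that architecture can therefore already attain the least number of LOS. The saving in (i) is due to the motion.

\section{Examples}

The seven-spacecraft example of~\cite{WuLee12} uses eighteen LOS. Consider instead the nine arcs
\begin{align*}
\cE=\{&(1,2),(2,3),(3,1),\ (3,4),(4,5),(5,3),\\
&(5,6),(6,7),(7,5)\}.
\end{align*}
No LOS is reciprocal, and five spacecraft measure only one. The graph is linked, and no graph with fewer arcs is.

Here the relative attitudes can be found by linear algebra, in the manner of the eight-point algorithm~\cite{Lon81}. Consider the first triangle, with attitudes evaluated at $t_k$, and define the trilinear form
\begin{align*}
H(a,b,c)=\det[R_1a,\,R_2b,\,R_3c].
\end{align*}
The sides of a triangle are coplanar, so each sample gives a linear equation for its 27 coefficients:
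\begin{align}
H(\beta^l_{12},\beta^l_{23},\beta^l_{31})=0.\label{eqn:H}
\end{align}
Suppose that a trilinear form vanishes on all triples $(a,b,-a-b)$. Rescaling $a$ and $b$ shows that it vanishes on $(a,b,a)$ and $(a,b,b)$. It is then alternating, and hence a multiple of the determinant. So the tensors $s_{12}\otimes s_{23}\otimes s_{31}$ span a space of dimension 26. For $p\geq26$ and windows outside a proper algebraic set, \refeqn{H} therefore determines $H$ up to a factor. The squares of its coefficients sum to 6, which leaves only a sign.

Let $e_1,e_2,e_3$ be the standard basis of $\Re^3$, and let $H_c$ be the matrix with entries $H(e_a,e_b,e_c)$. Then $H_c=-R_1^\T(R_3e_c)^\wedge R_2$. The cofactor matrix is multiplicative, it fixes rotations, and $\operatorname{cof}\hat a=aa^\T$. Hence
\begin{align*}
\sum_{c=1}^3\operatorname{cof}H_c=R_1^\T\Big(\sum_{c=1}^3R_3e_ce_c^\T R_3^\T\Big)R_2=Q_{21},
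\end{align*}
whichever sign of $H$ is used. The other relative attitudes follow by cyclic permutation, and the other two triangles are treated alike. If all windows avoid the exceptional set, Proposition \ref{prop:track}(i) applies with $\eta=0$.

Triangles are not necessary. For $n=5$, let
\begin{align*}
\cE=\{(1,3),(3,2),(2,4),(4,1),(1,5),(5,2)\}.
\end{align*}
Every nonempty proper subset has $3\nu(\cF)-4\geq2|\cF|$. So each partition with more than one part gives at least 12 in \refeqn{r}, whereas $3\nu(\cE)-4=11$. The six arcs form one cluster, every spacecraft is an observer, and the graph is linked. In contrast, a directed ring with $n\geq4$ is strongly connected, but it is not linked, by Proposition \ref{prop:count}(i).

\end{document}
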